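# LIMITS OF FINITE-DIFFERENCE STEIN CONSTRAINTS IN IMAGE DENOISING WITH QUADRATIC OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Combettes and Pesquet denoise an image by least squares, under constraints that Stein's identity attaches to $q$ functions of the noisy finite differences. We determine how far this method can be improved for $n$ pixels in white Gaussian noise of variance $\sigma^2$. For every image, every choice of the functions made before the noise is seen, and every calibration, the expected mean square error is at least $\sigma^2(1/5-(2q+1)/n)$. The constant $1/5$ is attained, and the bound persists under a range constraint up to explicit corrections. The published experiment reaches $0.21\sigma^2$. We then allow any quadratic objective with condition number and gain at most $n$, no range constraint, and $q=o(n^{1/4}/\ln^{5/4}n)$. The best worst-case error on images of total variation at most $\sigma\sqrt n$ then has exact order $\sigma^2(\ln n/n)^{1/4}$ in probability. Both lower bounds extend to arbitrary nonlinear functions of the differences in a window, with explicit dependence on its radius.

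## 1. INTRODUCTION

Let $N$ be a power of two, $\Omega=\{1,\dots,N\}^2$, $n=N^2$, and $\mathcal H=\mathbb R^\Omega$. We consider the recovery of $\overline x\in\mathcal H$ from

$$y=\overline x+u, \tag{1}$$

where the pixels of $u$ are independent $\mathcal N(0,\sigma^2)$ variables. The mean square error (MSE) of an estimate $\widehat x$ is $\|\widehat x-\overline x\|^2/n$. Given a feasibility set $S$, a set theoretic estimate with a quadratic objective solves

$$\text{minimize}\quad J(x)=\|x-By\|_Q^2\quad\text{over }x\in S. \tag{2}$$

Here $B$ and $Q$ are deterministic matrices, $Q$ is symmetric positive definite, and $\|x\|_Q^2=\langle x,Qx\rangle$. We call $\|B\|$ the gain.

Let $D=(D_1,D_2)$ list the vertical and horizontal differences of adjacent pixels, divided by $\sqrt2$. From functions $\psi_1,\dots,\psi_q$, applied entrywise, Combettes and Pesquet [6] build the sets

$$S_d=\Big\{x\in\mathcal H\ \Big|\ \Big\|V_d^{-1/2}\Big(\big(\langle D_dx,\psi_i(D_dy)\rangle\big)_{1\le i\le q}-\eta_d\Big)\Big\|\le\zeta\Big\},\quad d\in\{1,2\}. \tag{3}$$

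With $\beta=D_dy$, Stein's identity [16] supplies the center $\eta_{d,i}=\sum_e(\beta_e\psi_i(\beta_e)-\sigma^2\psi_i'(\beta_e))$. A central limit theorem supplies $V_d$ and $\zeta$. Their denoiser takes $Q=B=I$ and also constrains the mean and the range of the pixel values.

One may try to improve it with better functions, tighter sets, or another quadratic objective. We show that the first two options meet a floor of $\sigma^2/5$ on *every* image, as long as $q=o(n)$. The third option removes this floor and meets a second one. On the ball $\|Dx\|_1\le\sigma\sqrt n$, the worst-case errors compare as follows.

| Estimators | Order of MSE$/\sigma^2$ |
|---|---|
| Linear [15] | $1$ |
| Best instance of (2)–(3), under the restrictions in the abstract | $(\ln n/n)^{1/4}$ (Theorems 6 and 7) |
| Arbitrary [11, 15] | $n^{-1/2}$, up to logarithms |

The constraints thus achieve exactly half of the minimax exponent.

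The closest earlier result is the lower bound for linear estimators of Sadhanala, Wang, and Tibshirani [15], which extends work of Donoho and Johnstone [8]. Suboptimality is also known for particular nonlinear filters, including median, Yaroslavsky, and nonlocal means filters [2, 3, 13]. Window-dependent limits under a natural image prior are evaluated in [12]. Our bounds concern a whole nonlinear class: arbitrary Borel functions of local differences, combined with coefficients chosen by an oracle, and followed by a global linear map. This class includes the SURE-LET denoisers of [5] that use finite filters, zero-sum detail filters, and an unchanged low-pass band.

Section 2 describes the class. Sections 3 and 4 prove the two lower bounds, and Section 5 shows when they are attained. Section 6 returns to the experiment of [6].

## 2. CONSTRAINTS BASED ON LOCAL DIFFERENCES

The letters $c$ and $C$ denote positive absolute constants, and all proofs take $\sigma=1$ by scaling. For an integer $w\ge1$, the window of a pixel $j$ is $W_j=\{j'\in\Omega\mid |j'-j|_1\le w\}$.

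**Definition 1** *A dictionary of radius $w$ and size $p\ge1$ is a Borel map $F\colon\mathcal H\to\mathbb R^{n\times p}$ whose $j$th row depends on $y$ only through $(y_{j'}-y_j)_{j'\in W_j}$. A set built on $F$ is a set $S=\{x\mid F(y)^\top x\in\Gamma\}$, where $\Gamma\subset\mathbb R^p$ is arbitrary and may depend on both $y$ and $\overline x$.*

The columns $D_d^\top\psi_i(D_dy)$ and a constant column form a dictionary with $w=1$ and $p=2q+1$. The intersection of $S_1$, $S_2$, and the mean constraint is built on it, whatever $V_d$, $\eta_d$, and $\zeta$ may be. Let $\Pi$ denote pixelwise clipping to $[0,255]$.

**Lemma 2** *Let $S$ be built on $F$.*

i) *Every solution of (2) equals $By-Q^{-1}F(y)\lambda$ for some $\lambda\in\mathbb R^p$.*

ii) *If $Q=B=I$, every minimizer of $J$ over $S\cap[0,255]^\Omega$ equals $\Pi(y-F(y)\lambda)$ for some $\lambda\in\mathbb R^p$.*

iii) *If $S$ is closed, convex, and contains $\overline x$, the solution $\widehat x$ of (2) satisfies, for every $v\in\mathcal H$,*

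$$\|\widehat x-\overline x\|_Q^2\le\|By-Q^{-1}v-\overline x\|_Q^2+2\langle v,\widehat x-\overline x\rangle.$$

*Proof.* In i) and ii), a minimizer $\widehat x$ remains one when $\Gamma$ is replaced by $\{F(y)^\top\widehat x\}$. The constraints are then polyhedral, and the multiplier rule gives both formulas.

For iii), put $x^\circ=By-Q^{-1}v$. The projection inequality $\langle By-\widehat x,Q(\widehat x-\overline x)\rangle\ge0$ gives $\langle x^\circ-\widehat x,Q(\widehat x-\overline x)\rangle\ge-\langle v,\widehat x-\overline x\rangle$. Now expand $\|(x^\circ-\widehat x)+(\widehat x-\overline x)\|_Q^2$. ∎

The MSE in cases i) and ii) is therefore at least, respectively,

$$\mathcal E=\frac1n\min_\lambda\|By-Q^{-1}F(y)\lambda-\overline x\|^2,\qquad 
\mathcal E'=\frac1n\inf_\lambda\|\Pi(y-F(y)\lambda)-\overline x\|^2. \tag{4}$$

Lower bounds on these oracle errors apply to all calibrations at once.

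## 3. ANALYSIS OF THE LEAST-SQUARES OBJECTIVE

For fixed $\lambda$, each pixel of $y-F(y)\lambda$ is a translation equivariant estimate from one window. Pitman's argument [14] then bounds its risk. To handle a multiplier that depends on all the data, we tile the image with windows.

**Theorem 3** *Let $Q=B=I$, let $F$ have radius $w$ and size $p$, and set $m=2w^2+2w+1$.*

i) *For every $\overline x\in\mathcal H$, $\ \mathsf E\,\mathcal E\ge\sigma^2(1/m-p/n)$.*

ii) *Let $\overline x\in[0,255]^\Omega$ and $\delta_j=\min\{\overline x_j,255-\overline x_j\}$, and let $Z$ be standard normal. Then*

$$\mathsf E\,\mathcal E'\ge\frac1n\sum_{j\in\Omega}\mathsf E\min\Big\{\frac{\sigma^2Z^2}{m},\delta_j^2\Big\}-\frac{4\sigma^2p\ln(6n)}n.$$

*Proof.* The $\ell^1$ balls of radius $w$ centered on a suitable sublattice of index $m$ tile $\mathbb Z^2$ [10]. Hence $\Omega$ splits into $m$ classes, within each of which the windows are disjoint.

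Fix a class $\Omega'$. For $j\in\Omega'$, put $\xi_j=|W_j|^{-1/2}\sum_{j'\in W_j}u_{j'}$. The vector $\xi$ is standard normal and independent of the differences of $u$ inside these windows. Condition on those differences. Then

$$|W_j|^{1/2}\big(u-F(y)\lambda\big)_j=\xi_j+v_j,\qquad j\in\Omega', \tag{5}$$

where, as $\lambda$ varies, $v$ ranges over a fixed affine space $\mathcal V$ of dimension at most $p$.

i) We have $\mathsf E\min_{v\in\mathcal V}\|\xi+v\|^2\ge|\Omega'|-p$. Use $|W_j|\le m$ and sum over the $m$ classes.

ii) Put $\ell_j(t)=\min\{t^2,m\delta_j^2\}$. By (5), the squared error at $j$ after clipping is at least $\ell_j(\xi_j+v_j)/m$. It therefore suffices to prove that $\mathsf EG^*\le4p\ln(6n)$, where

$$G(v)=\sum_{j\in\Omega'}\big(\ell_j(\xi_j)-\ell_j(\xi_j+v_j)\big),\qquad G^*=\sup_{v\in\mathcal V}G(v).$$

The functions $e^{-\ell_j(t)/2}$ and $e^{(\ell_j(t)-t^2)/2}$ are even and nonincreasing in $|t|$. Their convolution is thus largest at zero [1], where it equals $\sqrt{2\pi}$. Hence $\mathsf Ee^{G(v)/2}\le1$ for each fixed $v$. By Jensen's inequality, $\mathsf E\max_{\mathcal M}G\le2\ln|\mathcal M|$ for every finite set $\mathcal M$.

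The inequalities $v_j\le k/\sqrt n$, for $j\in\Omega'$ and integers $|k|\le4n$, cut $\mathcal V$ into at most $(9n^2+1)^p$ regions. Let $\mathcal M$ consist of the zero vector and one point of each region. Choose $\mathcal I\subset\Omega'$ and $v^*\in\mathcal V$ to minimize

$$\sum_{j\in\mathcal I}(\xi_j+v_j^*)^2+\sum_{j\in\Omega'\setminus\mathcal I}m\delta_j^2.$$

This minimum equals $\sum_j\ell_j(\xi_j)-G^*$.

Suppose that $G^*>0$ and $\|\xi\|^2\le4n$. Then $|v_j^*|<4\sqrt n$ on $\mathcal I$. The representative $v$ of the region of $v^*$ therefore satisfies $|v_j-v_j^*|\le n^{-1/2}$ on $\mathcal I$. Since $v^*$ is a least-squares solution on $\mathcal I$, Pythagoras' theorem gives $G(v)\ge G^*-1$. In all cases,

$$G^*\le1+\max_{\mathcal M}G+\|\xi\|^2\,1_{\{\|\xi\|^2>4n\}}.$$

The last term is at most $\frac4{9n}(\|\xi\|^2-|\Omega'|)^2$, whose mean is less than $1$. Thus $\mathsf EG^*\le2+2p\ln(11n^2)\le4p\ln(6n)$. ∎

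By conditioning, Theorem 3 also applies to any random image independent of the noise, and in particular to the fields considered in [6].

## 4. ANALYSIS OF GENERAL QUADRATIC OBJECTIVES

When $Q$ is general, every output pixel can depend on all the data, and the preceding argument fails. We study the classes

$$\mathcal T(\theta,H)=\big\{x\in\mathcal H\ \big|\ \|Dx\|_1\le\sigma n\theta,\ \ \max x-\min x\le\sigma H\big\}$$

and the rate

$$R=\min\Big\{(H\theta)^{2/3},\ \frac{\sqrt\theta}{w}\ln^{1/4}\frac1{w^2\theta}\Big\}. \tag{6}$$

Below, $c_*$ is a sufficiently small absolute constant, on which $c$ and $C$ do not depend.

**Assumption 4**

i) *$1/N\le\theta\le c_*/w^2$ and $1\le H\le+\infty$;*

ii) *$\|Q\|\,\|Q^{-1}\|\le\Lambda$ and $\|B\|\le\Lambda$, where $\Lambda\ge n$;*

iii) *$F$ has radius $w$ and size $p$, with $p\ln\Lambda\le c_*n\theta^2/R$.*

The hard images will consist of sparse bumps. We first show that a statistic which reacts to a bump must also fluctuate under pure noise. As in Esseen's approach to concentration functions [9], we use characteristic functions, so that no moments are needed.

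Call $g\colon\mathcal H\to\mathbb R$ *additive* if it is a linear form plus a sum $\sum_jg_j((y_{j'}-y_j)_{j'\in W_j})$ of Borel functions. Cut $\Omega$ into square blocks of side $2w$, possibly incomplete at the border, indexed by $k\in\mathbb Z^2$. For a complete block, let $e_k$ be the unit vector equal to $1/(2w)$ on it and zero elsewhere. Put $\mathcal U_k=\{k'\mid|k'-k|_\infty\le1\}$. A window meeting block $k$ meets only blocks in $\mathcal U_k$. This gives the following property.

(P) *When block $k$ is modified, the increment of an additive function depends only on the new values on $k$ and the old values on $\mathcal U_k$. It is unchanged when one constant is added to all these values.*

Fix positive integers $h,s,L$ such that

$$L\le sh,\qquad e^{10s^2}\le h, \tag{7}$$

and set $\varepsilon=(Lh)^{-2}$. A *cell* is a square $\{k\mid|k-k_0|_\infty<h\}$ of complete blocks. Its *bump* is the truncated pyramid

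$$z=\sum_kz_ke_k,\qquad z_k=\min\{L,\ s(h-|k-k_0|_\infty)_+\}.$$

For $1\le l\le L$, the level set $\Sigma_l=\{k\mid z_k\ge l\}$ is a square of side less than $2h$. Moreover, $z_k\ge L/2$ when $|k-k_0|_\infty\le h/2$. Hence

$$\|Dz\|_1\le6Lh,\qquad\varepsilon\|z\|^2\ge1/4. \tag{8}$$

**Lemma 5** *Let $v$ have independent standard normal pixels in a cell and arbitrary fixed pixels outside it. For an additive $g$, put $\phi_0=\mathsf Ee^{\mathrm ig(v)}$ and $\phi_1=\mathsf Ee^{\mathrm ig(v+z)}$. There is an absolute constant $c_0\in\,]0,1[$ such that, whenever $\cos t\le0$,*

$$\big|(1-\varepsilon)\phi_0+\varepsilon e^{-\mathrm it}\phi_1\big|\le1-c_0\varepsilon. \tag{9}$$

*Proof.* For $k$ in the cell, let $v^k$ be $v$ with block $k$ resampled. Set

$$a_k=\mathsf E\big|e^{\mathrm ig(v^k)}-e^{\mathrm ig(v)}\big|^2,\qquad A=\sum_ka_k.$$

Given the other blocks, $v$ and $v^k$ are independent and identically distributed. Hence $\mathsf Ee^{\mathrm i(g(v^k)-g(v))}=1-a_k/2\in[0,1]$.

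One of the nine residue classes of $k$ modulo $3$ carries at least $A/9$ of the sum. Let $v'$ be obtained by resampling all the blocks of the cell in this class. The neighborhoods $\mathcal U_k$ in the class are disjoint, so $g(v')-g(v)$ is the sum of the independent increments $g(v^k)-g(v)$. Conditioning on the remaining blocks and using Jensen's inequality, we get

$$|\phi_0|^2\le\mathsf Ee^{\mathrm i(g(v')-g(v))}=\prod_{k\text{ in the class}}(1-a_k/2)\le e^{-A/18}. \tag{10}$$

Next, build $z$ from zero in layers: for $l=1,\dots,L$, add the vectors $e_k$, $k\in\Sigma_l$, one at a time. Let $z'=\sum z'_{k'}e_{k'}$ be the image just before step $(l,k)$. This step changes $\mathsf Ee^{\mathrm ig(v+z')}$ by at most

$$\mathsf E\big|e^{\mathrm ig(v^k+z'+e_k)}-e^{\mathrm ig(v+z')}\big|. \tag{11}$$

By (P), the integrand is the function whose mean square is $a_k$, with its ten block arguments translated by the heights $l$ and $(z'_{k'})_{k'\in\mathcal U_k}$. These heights lie in $[l-s,l]$. They lie in $[l-1,l]$ when $\mathcal U_k\subset\Sigma_l$.

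By (P) again, we may subtract the smallest height from all of them. If $\mathcal U_k$ leaves the cell, that height is zero. In either case, only Gaussian blocks are translated. Translating a standard Gaussian vector by $\tau$ gives a likelihood ratio with second moment $e^{\|\tau\|^2}$. By the Cauchy–Schwarz inequality, (11) is therefore at most $e^{5s^2}\sqrt{a_k}$, and at most $e^5\sqrt{a_k}$ when $\mathcal U_k\subset\Sigma_l$.

Each layer has at most $4h^2$ blocks, of which at most $8h$ fail this inclusion. Summing and using (7), we obtain

$$|\phi_1-\phi_0|\le L\big(2he^5+\sqrt{8h}\,e^{5s^2}\big)\sqrt A\le C\sqrt{A/\varepsilon}. \tag{12}$$

If $|\phi_1-\phi_0|>1/4$, then $A\ge c\varepsilon$. By (10), the left side of (9) is then at most $(1-\varepsilon)e^{-A/36}+\varepsilon\le1-c\varepsilon$. Otherwise, since $\cos t\le0$ and $\varepsilon\le1/2$, it is at most

$$|1-\varepsilon+\varepsilon e^{-\mathrm it}|+\varepsilon/4\le\sqrt{1-\varepsilon}+\varepsilon/4\le1-\varepsilon/4.\qquad∎$$

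**Theorem 6** *Suppose that Assumption 4 holds. Then there exists $\overline x\in\mathcal T(\theta,H)$ such that*

$$\mathsf P\big(\mathcal E\le c_*\sigma^2R\big)\le\exp\big(-c_*n\theta^2/R\big).$$

*Proof. Step 1: a random image.* Put $\vartheta=w^2\theta$. Then

$$w^2R=\min\{(wH\vartheta)^{2/3},\ \vartheta^{1/2}\ln^{1/4}(1/\vartheta)\}\in[\vartheta^{2/3},\vartheta^{1/3}].$$

In particular, $R\ge\theta\ge1/N$. Choose

$$h=\big\lceil2(w^2R)^{-1/2}\big\rceil,\qquad s=\Big\lfloor\sqrt{\ln(1/\vartheta)/60}\Big\rfloor,\qquad L=\big\lceil1/(\vartheta h^3)\big\rceil.$$

We have $e^{10s^2}\le\vartheta^{-1/6}\le h$ and $1/(\vartheta h^4)\le\sqrt{\ln(1/\vartheta)}/16\le s$, so (7) holds. Also $1/27\le1/(\vartheta h^3)\le wH$, so $L\le2wH$ and $L\le28/(\vartheta h^3)$.

Place $K=\lfloor N/(4wh)\rfloor^2$ cells in $\Omega$, separated by strips one block wide. No window meets two cells. Since $4wh\le12R^{-1/2}\le N$,

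$$K\ge\frac{cn}{w^2h^2}\ge cnR,\qquad K\varepsilon\ge cn\theta^2w^2h^2\ge cn\theta^2/R. \tag{13}$$

Let $z^{(r)}$ be the bump of cell $r$. Take $\overline X=\sum_r\chi_rz^{(r)}$, where the $\chi_r$ are independent Bernoulli variables with mean $\varepsilon$, independent of $u$. Its pixels lie in $[0,L/(2w)]\subset[0,\min\{H,N\}]$. By (8), $\mathsf E\|D\overline X\|_1\le6K\varepsilon Lh\le n\theta/2$. Hence

$$\mathsf P\big(\overline X\in\mathcal T(\theta,H)\big)\ge1/2. \tag{14}$$

*Step 2: a fixed multiplier.* Designate at least $K/2$ cells as free, and condition on $(\overline X,u)$ outside them. Fix $\lambda$ and put $E=By-Q^{-1}F(y)\lambda-\overline X$.

For $\omega\in\mathcal H$, the function $g(y)=\langle\omega,By-Q^{-1}F(y)\lambda\rangle$ is additive, and

$$\langle\omega,E\rangle=g(y)-\sum_r\chi_rt_r,\qquad t_r=\langle\omega,z^{(r)}\rangle.$$

As no window meets two cells, this is a constant plus independent contributions from the free cells. Thus $|\mathsf Ee^{\mathrm i\langle\omega,E\rangle}|$ is a product of factors of the form appearing on the left of (9), with $t=t_r$.

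Now draw $\omega$ independently from $\mathcal N(0,I/\|z\|^2)$. The $t_r$ are independent standard normal variables, and $\mathsf P(\cos t_r\le0)>1/10$. Lemma 5 gives

$$\mathsf E\exp\Big(-\frac{\|E\|^2}{2\|z\|^2}\Big)=\mathsf Ee^{\mathrm i\langle\omega,E\rangle}\le(1-c_0\varepsilon/10)^{K/2}\le e^{-2c_1K\varepsilon},$$

where $c_1=c_0/40$. By Markov's inequality and (8),

$$\mathsf P\big(\|E\|^2\le c_1K/2\big)\le e^{-c_1K\varepsilon}. \tag{15}$$

*Step 3: the oracle multiplier.* Rescale $Q$ so that $\|Q^{-1}\|=1$; this leaves $\mathcal E$ unchanged. Suppose that $n\mathcal E\le c_1K/8$ and $\|u\|\le n$. Let $\widehat x=By-Q^{-1}F(y)\lambda$ attain $\mathcal E$. Since $\|\overline X\|\le n$, both $y$ and $\widehat x$ have norm at most $2n$. Therefore

$$\|F(y)\lambda\|=\|Q(By-\widehat x)\|\le4\Lambda^3.$$

Among the rows of $F(y)$, choose a basis of the row space with maximal volume, that is, a barycentric spanner [4]. Denote its index set by $\mathcal I$. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$.

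Round $F_{\mathcal I}(y)\lambda$ to a vector $\tau$ with entries in $\Lambda^{-2}\mathbb Z$. Using the pseudoinverse, set $\lambda'=F_{\mathcal I}(y)^\dagger\tau$. Then $F_{\mathcal I}(y)\lambda'=\tau$, and

$$\|F(y)(\lambda-\lambda')\|\le n^{3/2}\Lambda^{-2}\le1.$$

The error associated with $\lambda'$ has norm at most $\sqrt{c_1K/8}+1\le\sqrt{c_1K/2}$, because $K\ge cN\ge c/c_*$.

There are at most $(1+n(8\Lambda^5+3))^p\le\Lambda^{7p}$ possible pairs $(\mathcal I,\tau)$. For a fixed pair, $\lambda'$ depends only on the data in at most $p$ windows. These meet at most $p$ cells, and $p\le K/2$ by (13) and Assumption 4.iii). Declare the other cells free. Then $\lambda'$ is fixed under the conditioning of Step 2, so (15) applies. A union bound yields

$$\mathsf P(n\mathcal E\le c_1K/8)\le\Lambda^{7p}e^{-c_1K\varepsilon}+\mathsf P(\|u\|>n)\le e^{-cn\theta^2/R}+e^{-n}.$$

By (14), some fixed $\overline x\in\mathcal T(\theta,H)$ satisfies this bound with an additional factor $2$. Finally, $K\ge cnR$ and $1/c_*\le n\theta^2/R\le n$. The claim follows for $c_*$ small enough. ∎

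Theorem 6 does not cover a range constraint or a nonquadratic objective. We do not claim that its restriction on $p$ is optimal.

## 5. ATTAINMENT OF THE BOUNDS

For $q=1$ and $\sigma=1$, write $\psi_e=\psi(\beta_e)$ and $\psi'_e=\psi'(\beta_e)$. The variance estimate of [6] is

$$V_d=\sum_e\big(\psi_e^2+\psi_e'^2\big)+\sum_{(e,e^+)}\Big(\tfrac12\psi'_e\psi'_{e^+}-\psi_e\psi_{e^+}\Big), \tag{16}$$

where $(e,e^+)$ runs over consecutive edges in direction $d$.

**Theorem 7** *Suppose that Assumption 4.i) holds, and let $\zeta\ge1$. There are an objective (2) with condition number and gain at most $n$, and a closed convex set $S$ computed from $y$ and built on a dictionary of radius $w$ and size at most $3$, such that, for every $\overline x\in\mathcal T(\theta,H)$,*

$$\mathsf P(\overline x\notin S)\le C(\zeta^{-2}+w^2\theta),$$

$$\mathsf E\big(\mathrm{MSE}\cdot1_{\{\overline x\in S\}}\big)\le C\zeta\sigma^2\big(R+\theta\sqrt{\ln(1/\theta)}\,\ln w\big).$$

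*The construction uses $\sigma$, $\theta$, and $H$. For $w=1$, $S=S_1\cap S_2$ is given by (3) with $q=1$ and the variance estimate of [6].*

*Proof. Step 1: the constraints for $w=1$.* Let $\psi$ be clipping to $[-t,t]$, where $t=\sqrt{8\ln(1/\theta)}$. Put $\overline\alpha=D\overline x$, $\gamma=Du$, and $\rho=\psi(\overline\alpha+\gamma)-\gamma$. We have $|\psi(\overline\alpha_e+\gamma_e)-\psi(\gamma_e)|^2\le2t|\overline\alpha_e|$ and $\mathsf E(|\gamma_e|-t)_+^2\le2\theta^4$. Hence

$$\mathsf E\rho_e^2\le4t|\overline\alpha_e|+4\theta^4,\qquad\mathsf E\|\rho\|^2\le Ctn\theta. \tag{17}$$

It follows that $\sum_e\mathsf E\psi_e^2\le Cn$ and $\mathsf EV_d\le Cn$.

At $\overline x$, the centered statistic in (3) is $\sum_e(\psi'_e-\gamma_e\psi_e)$. Gaussian integration by parts shows that each term has mean zero and variance $\mathsf E(\psi_e^2+\psi_e'^2)$. Each term is independent of all but at most two others. The sum therefore has variance at most $Cn$.

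By (16), $V_d\ge\#\{e\mid|\beta_e|<t\}$. There are at least $n/2$ edges in direction $d$. The expected number with $|\overline\alpha_e|\ge t/2$ or $|\gamma_e|\ge t/2$ is at most $Cn\theta$. Thus $\mathsf P(V_d<n/4)\le C\theta$, and Chebyshev's inequality gives the bound on $\mathsf P(\overline x\notin S)$.

*Step 2: the second term of (6) for $w=1$.* Let $\Delta=D^\top D$ and $\kappa=(t\theta)^{-1/2}$. Take $B=I$ and $Q=\max\{I,\kappa\Delta\}$, the maximum being taken on eigenvalues. For $v=\kappa D^\top\psi(Dy)$,

$$y-Q^{-1}v-\overline x=(I-\kappa\Delta)_+u-\kappa Q^{-1}D^\top\rho.$$

The eigenvalues of $\Delta$ are $2\sin^2\frac{\pi k}{2N}+2\sin^2\frac{\pi l}{2N}$, for $0\le k,l<N$. At most $2+n/\kappa$ of them are below $1/\kappa$. This number bounds the expected squared $Q$-norm of the first term. Since $\kappa\Delta\preceq Q$, the second term has squared $Q$-norm at most $\kappa\|\rho\|^2$.

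If $\overline x\in S$, then $\langle v,\widehat x-\overline x\rangle\le2\kappa\zeta(\sqrt{V_1}+\sqrt{V_2})$. Lemma 2.iii), together with $Q\succeq I$ and $\sqrt n\le n\theta$, gives

$$\mathsf E\big(\|\widehat x-\overline x\|^21_{\{\overline x\in S\}}\big)\le C\big(n/\kappa+\kappa tn\theta+\kappa\zeta\sqrt n\big)\le C\zeta n\sqrt{t\theta}. \tag{18}$$

*Step 3: the first term of (6).* On a square of side $b$, the discrete Poincaré inequality bounds the $\ell^1$ distance of an image from its mean by $Cb$ times its total variation in the square.

Suppose that $R=(H\theta)^{2/3}$. Keep the set $S$ of Step 1, take $Q=I$, and let $B$ average over dyadic squares of side $b\asymp(H\theta)^{-1/3}$. Then

$$\mathsf E\|By-\overline x\|^2\le n/b^2+H\|B\overline x-\overline x\|_1\le n/b^2+CHbn\theta\le CnR.$$

This is the familiar rate of linear filtering [2, 3]. Projection onto $S$ cannot increase the error when $\overline x\in S$.

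*Step 4: the second term of (6) for larger $w$.* For $w<6$, use Steps 1–2. Otherwise, choose a power of two $b\in\,]w/6,w/3]$. Let $(P,U)$ be the orthonormal Haar transform on $b\times b$ blocks, with approximation part $P$ and detail part $U$.

Each fine edge contributes with total weight at most one to the differences of $P\overline x$. Hence $\|DP\overline x\|_1\le n\theta$. Apply Steps 1–2 to $Py$, with parameters $(N/b,b^2\theta)$. By (18), its contribution to the expected squared error is at most

$$C\zeta\,\frac{n\sqrt\theta}{b}\ln^{1/4}\frac1{b^2\theta}.$$

For the details, we use a wavelet-domain constraint in the spirit of [7]. Add $\|U(x-y)\|^2$ to the objective. With $\psi$ as in Step 1 and $\eta$ the Stein center for $\beta=Uy$, impose

$$|\langle Ux,\psi(Uy)\rangle-\eta|\le\zeta\sqrt n.$$

The Poincaré inequality at each scale gives $\|U\overline x\|_1\le Cn\theta\ln w$. As in (17), the residual $\rho=\psi(Uy)-Uu$ then satisfies $\mathsf E\|\rho\|^2\le Ctn\theta\ln w\le Cn$. By the variance calculation of Step 1, $\overline x$ violates the new constraint with probability at most $C\zeta^{-2}$.

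The problem separates in $Px$ and $Ux$. The inequality of Lemma 2.iii), with $v=\psi(Uy)$, bounds the squared error of the details by $\|\rho\|^2+4\zeta\sqrt n$. Adding the two contributions gives the stated bound. Finally, each row of the dictionary involves only differences within $\ell^1$ distance $3b\le w$. ∎

Under Assumption 4, the order $R$ is therefore exact in probability whenever $w\le\theta^{-1/2}\ln^{-3/2}(1/\theta)$. For $H=+\infty$, it is, up to logarithms, the geometric mean of the floor $w^{-2}$ of Theorem 3 and the minimax rate $\theta$. When the first term of (6) is the smaller, the constraints give no improvement in order over linear filtering. Taking $w=1$, $\theta=1/N$, $H=+\infty$, and $\Lambda=n$ gives the rate in the abstract.

The constant of Theorem 3 is also sharp. Averaging over $W_j$ has the form $y-F(y)\lambda$ with $p=1$, and its risk on a constant image tends to $\sigma^2/m$.

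For $w=1$, the calibrated sets (3) attain this value themselves. Take $Q=B=I$ and $\psi(\beta)=\beta$, and suppose that $\|D\overline x\|^2=o(n\sigma^2)$. Apply Lemma 2.iii) with $v=\frac25\Delta y$. Away from the border, $y-v$ is the five-point average of $y$, while $V_d=O_{\mathsf P}(n\sigma^4)$. Hence $\mathrm{MSE}\le\sigma^2(1/5+o_{\mathsf P}(1))$ on the event $\overline x\in S_1\cap S_2$. As in Step 1, this event has probability at least $1-C\zeta^{-2}$ for large $n$.

## 6. NUMERICAL EXAMPLE

The experiment in [6] has $N=256$ and $q=2$, so that $p=5$. It reduces the MSE from $897$ to $188$.

Take $\sigma^2=897$. Without the range constraint, Theorem 3.i) bounds the expected MSE below by $179.3$, for every image and every pair of functions. With one hundred functions, the bound is still $176.6$. With the range constraint and $q=2$, Theorem 3.ii) gives a bound above $174$ for every image with values in $[40,215]$.

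The value $188$ comes from one noise realization, and we have not checked the range of the image used in [6]. Subject to these qualifications, the published result is within $0.35$ dB of the best that any two functions and any calibration can give with that objective.
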